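# Differential Privacy: on the price of Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many differentially private mechanisms encode the answer to a query in an abelian group and add noise that is independent of the data. The method of Alvim et al., which makes the graph of answers cyclically symmetric by inserting artificial adjacencies, is of this kind. We ask how much utility this form of mechanism must lose when the group, the encoding and the noise can be chosen freely. Consider a query with $n$ answers, each adjacent to at most $\Delta$ others. An unrestricted oblivious mechanism can guarantee error about $\Delta e^{-\epsilon}$. We show that noise in a suitable cyclic group guarantees error about $\frac12\Delta^2e^{-\epsilon}$, whatever $n$ is, and that on regular graphs of large girth no abelian group does essentially better. With budget $2\epsilon_0+2\ln(4\Delta)$, the same mechanism reproduces by post-processing every $\epsilon_0$-private oblivious mechanism for the query. Finally, we show that the customary kinds of noise are far weaker. Already for $\Delta=3$, artificial adjacencies alone need a budget of order $\ln n$, and continuous noise calibrated to sensitivity, in any norm and dimension, needs a budget of order $\ln n/\ln\ln n$. Both orders are tight.

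## 1 Introduction

Adding noise is the oldest way of achieving differential privacy [7]. It needs only one probability distribution, from which one can sample before seeing the data. For numerical queries it is known to be close to optimal in several senses [3,10]. For queries whose answers have no arithmetic, such as the name of a city, one must first decide what to add the noise to.

*Symmetry and artificial adjacencies.* Alvim, Andrés, Chatzikokolakis, Degano and Palamidessi [1] associate to each query a graph on its answers. They construct an optimal mechanism when this graph has an automorphism with a single orbit and satisfies a further regularity condition. For other queries they propose, in their Remark 2, to insert edges until these conditions hold. A single orbit identifies the $n$ answers with the integers modulo $n$, and their mechanism then adds noise modulo $n$. They note that the inserted edges may cost utility, but do not estimate the cost.

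*Goal of the paper.* We want to know which part of this cost is unavoidable. We therefore allow artificial *answers* as well as artificial adjacencies: the graph may be mapped into any abelian group, however large. This makes a decisive difference, because the dependence on $n$ disappears. A smaller loss remains, which we determine up to an additive constant in $\epsilon$.

*Contribution.*

- We embed every answer graph of maximum degree $\Delta$ in a graph with a single-orbit automorphism, on which noise of the form used in [1] has error about $\frac12\Delta^2e^{-\epsilon}$ for every prior.
- We prove a matching lower bound for all abelian groups, encodings and noise distributions.
- We show that our mechanism simulates exactly all oblivious mechanisms of a smaller budget, and that the term $2\ln\Delta$ in its overhead is necessary.
- We determine the order of the budget needed by the method of [1], and by continuous noise such as Laplace, $K$-norm or staircase noise.

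The table gives the budget that is necessary and sufficient for error $\delta\le1/4$ on the worst query with at most $n$ answers and degree $\Delta\ge3$. Here $\Delta$ and $\delta$ are fixed and $n\to\infty$. The $O(1)$ terms are bounded by absolute constants.

| Oblivious mechanisms allowed | Budget $\epsilon$ |
|---|---|
| All | $\ln(\Delta/\delta)+O(1)$ |
| Noise in any abelian group | $\ln(\Delta^2/\delta)+O(1)$ |
| Continuous noise calibrated to a norm | $\Theta(\ln n/\ln\ln n)$ |
| Noise modulo $n$, after any numbering | $\Theta(\ln n)$ |

*Plan of the paper.* Section 2 fixes the terminology and Section 3 defines additive mechanisms. Section 4 treats arbitrary groups, and Section 5 the two restricted classes. Sections 6 and 7 cover related work and open questions. All proofs are given in the appendix.

## 2 Background

### 2.1 Queries and answer graphs

A database is a tuple in $\mathit{Val}^u$, and two databases are adjacent if they differ in one entry. A query $f$ maps the databases onto a set $\mathcal Y$ of $n\ge3$ answers. As in [1], two distinct answers are adjacent, written $y\sim y'$, if they are the answers on two adjacent databases. The *answer graph* $G=(\mathcal Y,\sim)$ is connected. We write $d$ for its distance and $\Delta$ for its maximum degree, which we also call the degree of the query. The *girth* of $G$ is the length of a shortest cycle.

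Every connected graph is an answer graph. Indeed, take a walk $w_0,\dots,w_u$ that uses all the edges, and answer $w_i$ when exactly $i$ individuals have a given value.

All mechanisms in this paper are *oblivious*: they are channels $\mathcal H(z|y)$ from true answers to reported values. For $\epsilon>0$, such a channel provides $\epsilon$-differential privacy, or is *$\epsilon$-private* for short, when
$$\mathcal H(z|y)\le e^\epsilon\,\mathcal H(z|y')\qquad\text{for all } z \text{ and all } y\sim y'.$$

### 2.2 Utility and error

The user turns the reported value into a guess $\hat y$ by a possibly randomized *remap*. We use the binary gain function and two measures:
$$\mathcal U(\mathcal H)=\frac1n\sum_z\max_y\mathcal H(z|y),\qquad \mathrm{err}(\mathcal H)=\inf_{\text{remaps}}\ \max_y\ \Pr[\hat y\ne y\mid y].$$
The first is the utility of [1] for the uniform prior, with an integral in place of the sum if the output is continuous. For every prior, the utility is at least $1-\mathrm{err}(\mathcal H)$. We state constructions in terms of $\mathrm{err}$ and our impossibility results in terms of $\mathcal U$, which is the stronger choice in each case.

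The following elementary estimates serve as a baseline.

**Proposition 1.** *Every $\epsilon$-private mechanism has $\mathrm{err}\ge\Delta/(e^\epsilon+\Delta)$. If $G$ is $\Delta$-regular with girth greater than $2\ell$, it also has $\mathcal U\le(e^\epsilon/(\Delta-1))^\ell$. Conversely, if $e^\epsilon>\Delta-1$, every query of degree $\Delta$ has an $\epsilon$-private mechanism with*
$$\mathrm{err}\le\frac{\Delta e^\epsilon}{e^{2\epsilon}+\Delta-1}<\min\{1,\Delta e^{-\epsilon}\}.$$

For $\Delta\ge3$, a utility guarantee independent of $n$ thus becomes possible at the threshold $\epsilon=\ln(\Delta-1)$.

## 3 A model of additive mechanisms

Let $A$ be an abelian group with a translation-invariant $\sigma$-finite measure. Examples are countable groups with the counting measure, $\mathbb R^k$, and tori.

**Definition 1.** An *additive mechanism* is given by an encoding $\phi:\mathcal Y\to A$ and a probability density $p$ on $A$. On answer $y$ it reports $\phi(y)+N$, where the noise $N$ has density $p$.

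Put $S=\{\phi(y)-\phi(y'):y\sim y'\}$. The mechanism is $\epsilon$-private exactly when
$$p(x+s)\le e^\epsilon p(x)\qquad\text{for all } s\in S \tag{1}$$
and almost all $x$. We may assume (1) for all $x$, by setting $p$ to zero on a null set that is invariant under the countable group generated by $S$.

We single out two subclasses.

**Definition 2.** An additive mechanism is a *relabelling* if $A=\mathbb Z_n$ and $\phi$ is a bijection. It is *$\epsilon$-calibrated* if $A=\mathbb R^k$ for some $k$, and there is a norm such that $\|s\|\le1$ for all $s\in S$ and
$$p(x+h)\le e^\epsilon p(x)\qquad\text{for all } x \text{ and all } \|h\|\le1 .$$

Remark 2 of [1] produces relabellings. If $\sigma$ is the single-orbit automorphism, number the answer $\sigma^i(y_0)$ by $i$. Distances in the enlarged graph then depend only on differences modulo $n$.

The calibrated mechanisms include Laplace [7], $K$-norm [13] and staircase [10] noise, scaled to the sensitivity of any vector of features of the answer.

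## 4 Utility of additive noise

### 4.1 Constructing the mechanism

Orient the edges of $G$ arbitrarily. A *flow* $\xi$ assigns an integer to each edge, where a negative value means flow against the orientation. Its *boundary* $\partial\xi\in\mathbb Z^{\mathcal Y}$ gives the inflow minus the outflow at each vertex.

Choose distinct primes $m_y$, one for each answer, and let $A=\prod_y\mathbb Z_{m_y}$. This group is cyclic. Encode $y$ by the unit vector $\mathbf 1_y$. The set $S$ generates $A$, because $m_y(\mathbf 1_{y'}-\mathbf 1_y)=m_y\mathbf 1_{y'}$ and $m_y$ is invertible modulo $m_{y'}$.

The Cayley graph of $(A,S)$ contains $G$, and translation by a generator of $A$ is an automorphism with a single orbit. In this graph the distance from $0$ to $x$ is
$$|x|=\min\{\|\xi\|_1:\ \partial\xi=x\text{ in }A\}.$$

**Definition 3.** The *flow mechanism* is the additive mechanism with this encoding and noise $p(x)=\alpha e^{-\epsilon|x|}$, where $\alpha$ is the normalizing constant.

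It satisfies (1), and its matrix has the same form as the one in [1]. The difference is that nearly all vertices of the symmetric graph are now artificial. The noise is usually large, but the user can still recover $y$ by taking the true answer nearest to the reported value.

**Theorem 1.** *Consider any query of degree $\Delta$, and put $a=\Delta^2e^{-\epsilon}$. If the primes are large enough, the flow mechanism has the following properties.*

1. *If $a\le1/8$, then $\ \mathrm{err}\le\binom{\Delta+1}{2}e^{-\epsilon}+13a^2$.*
2. *If $e^\epsilon>4(\Delta-1)^2$, then $1-\mathrm{err}$ is at least a positive constant that depends only on $\Delta$ and $\epsilon$.*

**Example 1.** For $\Delta=3$ and $\epsilon=7$ the error is below $0.7\%$, however many answers there are. To see where the factor $\Delta^2$ comes from, take a path $y\sim c\sim y'$. Suppose that near it the reported value looks like $\mathbf 1_y-\mathbf 1_c+\mathbf 1_{y'}$. Either the answer is $y$ and one unit of noise flowed from $c$ to $y'$, or the answer is $y'$ and one unit flowed from $c$ to $y$. The user can only toss a coin, and up to $\Delta(\Delta-1)$ such paths start at $y$.

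The guarantee extends beyond the binary gain function. We say that $\mathcal H$ *simulates* $\mathcal M$ if $\mathcal M$ equals $\mathcal H$ followed by some channel. In that case $\mathcal H$ is at least as useful as $\mathcal M$ for every prior and every gain function.

**Theorem 2.** *If $\epsilon\ge2\epsilon_0+2\ln(4\Delta)$ and the primes are large enough, the flow mechanism simulates every $\epsilon_0$-private mechanism for the query.*

**Remark 1.** Theorems 1 and 2 also hold for a variant that is easy to run. Draw an independent integer $\xi_e$ for each edge, with $\Pr[\xi_e=i]\propto e^{-\epsilon|i|}$, and report $\mathbf 1_y+\partial\xi\in\mathbb Z^{\mathcal Y}$. The nearest answer can be found by $n$ minimum-cost flow computations.

### 4.2 A bound on the utility

The ambiguity in Example 1 arises because $\phi(y)-\phi(c)+\phi(y')$ is symmetric in $y$ and $y'$. This holds in every abelian group. The next theorem shows that, when $G$ has no short cycles, no choice of noise can remove the ambiguity.

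**Theorem 3.** *Let $G$ be $\Delta$-regular with girth $g$, where $\Delta\ge3$. Every $\epsilon$-private additive mechanism satisfies*
$$1-\mathcal U\ \ge\ \frac{\binom\Delta2}{e^\epsilon+\Delta^2}-\frac{e^{3\epsilon}}g \tag{2}$$
*and, for every integer $1\le\ell<g/2$,*
$$\mathcal U\ \le\ \sqrt{2(\ell+1)}\left(\frac{\max\{e^\epsilon,\Delta-1\}}{(\Delta-1)^2}\right)^{\ell/2}+\frac{e^{3\ell\epsilon}}g. \tag{3}$$

There are connected $\Delta$-regular graphs of arbitrarily large girth [8]. Hence, for $a=\Delta^2e^{-\epsilon}\le1/8$, the best error that additive noise can guarantee on all queries of degree $\Delta$ is
$$\tfrac12\Delta^2e^{-\epsilon}\,\bigl(1+O(1/\Delta+a)\bigr).$$

Letting first $g$ and then $\ell$ grow in (3) shows that no positive utility can be guaranteed when $e^\epsilon<(\Delta-1)^2$. The threshold for additive noise therefore lies between $2\ln(\Delta-1)$ and $2\ln(\Delta-1)+\ln4$. Up to $\ln 4$, it is twice the threshold for unrestricted mechanisms.

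The dependence on $\Delta$ in Theorem 2 is also optimal.

**Corollary 1.** *Let $\Delta\ge3$ and $\epsilon_0>0$. Suppose that every query of degree $\Delta$ has an $\epsilon$-private additive mechanism that simulates all its $\epsilon_0$-private mechanisms. Then $\epsilon\ge\epsilon_0+2\ln\Delta-4$.*

## 5 Utility of restricted noise

### 5.1 Artificial adjacencies alone

Theorem 1 fails if artificial answers are not allowed.

**Proposition 2.** *For each $\Delta\ge3$ there is a constant $C$ with the following property. For a fraction $1-o(1)$ of the $\Delta$-regular graphs on $n$ labelled vertices, every $\epsilon$-private relabelling has*
$$\mathcal U\le Ce^\epsilon n^{-(1-2/\Delta)}.$$

Constant utility then requires $\epsilon\ge(1-2/\Delta)\ln n-O(1)$. This is of the same order as for the crudest choice, which completes $G$ to a clique and has error at most $ne^{-\epsilon}$.

### 5.2 Calibrated noise

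Calibrated mechanisms may use any number of dimensions, and yet they do only slightly better. For a regular graph, let $P$ be the matrix of the lazy random walk, which stays put with probability $1/2$ and otherwise moves to a uniform neighbour.

**Theorem 4.** *Let $G$ be regular with $n\ge2000$, and suppose that the second largest eigenvalue of $P$ is at most $\mu<1$. If $\epsilon\le(\ln n)/100$, every $\epsilon$-calibrated mechanism satisfies*
$$\mathcal U\le3n^{-0.24}+\frac{3\ln n}{\sqrt{1-\mu}}\ \mu^{\lfloor\ln n/(8\epsilon)\rfloor}.$$

For fixed $\Delta\ge3$, almost all $\Delta$-regular graphs have second adjacency eigenvalue at most $2\sqrt{\Delta-1}+o(1)$ [9]. They are therefore connected, and $\mu$ can be taken independent of $n$. On these graphs the utility tends to $0$ whenever $\epsilon\le\frac1{16}\ln(1/\mu)\,\ln n/\ln\ln n$. This order is tight.

**Proposition 3.** *Fix $\Delta\ge2$ and let $\epsilon=25\ln\Delta\cdot\ln n/\ln\ln n$. Every query of degree $\Delta$ with $n$ answers has an $\epsilon$-calibrated mechanism with $\mathrm{err}=o(1)$, uniformly as $n\to\infty$.*

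**Remark 2.** The mechanism in Proposition 3 is that of Remark 1, with Laplace variables in place of geometric ones. On a random graph of degree 3, this substitution alone raises the budget needed for $99\%$ utility from at most 7 to order $\ln n/\ln\ln n$.

## 6 Related work

The closest work is that of Alvim et al. [1], from which we take the answer graph, the notion of utility and the idea of symmetrizing the graph. Their optimality result was extended to distance-regular graphs and to a class of vertex-transitive graphs in [2]. These results give optimal mechanisms for graphs that are already symmetric. They do not bound the cost of making a graph symmetric. The negative parts of Proposition 1 use their row-sum argument.

Kadam et al. [14] study noise added modulo the number of answers, for arbitrary finite queries. They compute the best noise for a given numbering by linear or mixed-integer programming. Under pure differential privacy their mechanisms are relabellings, so Proposition 2 applies to them even after the numbering is optimized.

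Bhaskara et al. [3] show by symmetrization that data-independent noise is nearly optimal for linear queries. Geng and Viswanath [10] determine the optimal noise for one real-valued query. In both settings the group comes with the query. We know of no earlier bounds in which the group and the encoding are optimized too.

Ghosh, Roughgarden and Sundararajan [11] prove that geometric noise on a count serves all Bayesian users optimally, for losses that grow with the distance from the true count. Brenner and Nissim [5] show that such universal optimality fails for most other queries. Theorem 2 obtains a universal additive mechanism for every query by spending a larger budget.

Three of our ingredients have earlier sources. Haney, Machanavajjhala and Ding [12] pass from the vertices to the edges of a privacy policy graph in order to answer linear queries. The count of paths on which half the edges are noisy is the argument used by Dennis et al. [6] for the toric code. The use of a spectral gap against Lipschitz maps is standard in the theory of metric embeddings [15].

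## 7 Conclusion and future work

In the worst case over queries of degree $\Delta$, restricting to additive noise costs $\ln\Delta+O(1)$ in the privacy budget at any fixed error of at most $1/4$. The cost does not depend on the number of answers. Neither artificial adjacencies alone nor calibrated continuous noise has this property.

Three questions remain open. Our cyclic group has order at least exponential in $n$, and we do not know whether this is necessary. The coefficient of $\epsilon_0$ is 2 in Theorem 2 but 1 in Corollary 1. Finally, our lower bounds concern oblivious mechanisms, and do not cover encodings that depend on the whole database.

## Appendix

### Notation

We write $K=e^\epsilon$ and $n_\ell=\Delta(\Delta-1)^{\ell-1}$. Paths are simple and have a direction. At most $n_\ell$ paths of length $\ell\ge1$ start at a given vertex, and a ball of radius $R$ has at most $\Delta^{R+1}$ vertices. For a set $J$ of directed edges, $\chi_J$ is the flow that sends one unit along each of them. The symbol $\mathbb E_y$ denotes the uniform average over answers.

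### Proofs

#### The baseline

**Proof of Proposition 1.** Let $T(y,y')$ be the probability of guessing $y'$ on answer $y$. Privacy gives $T(y,y')\ge K^{-d(y,y')}T(y',y')$. Hence, for each $y$,
$$\sum_{y'}K^{-d(y,y')}\,T(y',y')\le1.$$
For the first claim, take $y$ of degree $\Delta$ and keep the terms with $d(y,y')\le1$. For the second, keep the terms with $d(y,y')=\ell$ and average over $y$. This gives $n_\ell K^{-\ell}\,\mathcal U\le1$.

Now let $K>\Delta-1$, and put $W(y)=\sum_{z\in\mathcal Y}K^{-d(y,z)}$. Then
$$1\le W(y)\le W^*:=1+\sum_{\ell\ge1}n_\ell K^{-\ell}=\frac{K+1}{K-\Delta+1}.$$
Let $t=(K-1)/(KW^*-1)$. Report $z\in\mathcal Y$ with probability $tK^{-d(y,z)}$, and an extra symbol with probability $1-tW(y)$. The latter lies between $1-tW^*>0$ and $1-t=K(1-tW^*)$, so the mechanism is $\epsilon$-private. Its error is at most $1-t=\Delta K/(K^2+\Delta-1)$. ∎

#### The flow mechanism

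Fix the true answer $y$. For each $x\in A$, fix a flow $\xi(x)$ with boundary $x$ and $\|\xi(x)\|_1=|x|$. Given the noise $x$, call a directed edge *loaded* if $\xi(x)$ sends at least one unit along it in its direction. Call a path of positive length starting at $y$ *bad* if at least half of its edges are loaded.

Let $m=\min_wm_w$, and let $\Omega$ be the event $|N|\ge(m-1)/2$. Since $\alpha\le1$,
$$\Pr[\Omega]\le\sum_{\xi:\ \|\xi\|_1\ge(m-1)/2}K^{-\|\xi\|_1}.$$
This is the tail of a convergent series, so it tends to $0$ as $m\to\infty$.

**Lemma 1.** *Let $z=\mathbf 1_y+x$ with $|x|<(m-1)/2$. If $y'\ne y$ and $|z-\mathbf 1_{y'}|\le|x|$, then some bad path ends at $y'$. If the inequality is strict, the path can be chosen with more than half of its edges loaded.*

*Proof.* Let $\xi=\xi(x)$ and $\xi'=\xi(z-\mathbf 1_{y'})$. Then $\partial(\xi-\xi')=\mathbf 1_{y'}-\mathbf 1_y$ in $A$. As integer vectors, the two sides differ by at most $2|x|+1<m$ in each coordinate, so they are equal.

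Consider the vertices reachable from $y$ along directed edges on which $\xi-\xi'$ is positive. No positive flow leaves this set, so its net inflow is nonnegative, and it must contain $y'$. Hence there is a path $Q$ from $y$ to $y'$ such that $\xi_e\ge\xi'_e+1$ on each of its edges, with values measured in the direction of $Q$.

The flow $\xi'+\chi_Q$ has boundary $x$. Therefore
$$\|\xi'+\chi_Q\|_1\ge|x|\ge\|\xi'\|_1 .$$
Adding $\chi_Q$ raises $|\xi'_e|$ by one on the edges of $Q$ with $\xi'_e\ge0$, and lowers it by one on the other edges of $Q$. So at least half of the edges of $Q$ have $\xi'_e\ge0$, and more than half in the strict case. These edges have $\xi_e\ge1$. ∎

**Lemma 2.** *Any $j$ given distinct directed edges are all loaded with probability at most $K^{-j}$.*

*Proof.* If all edges of such a set $J$ are loaded, then $|x-\partial\chi_J|\le|x|-j$. Hence $p(x)\le K^{-j}p(x-\partial\chi_J)$. Sum over these $x$. ∎

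Let $\beta_\ell$ be the probability that there is a bad path of length $\ell$. By Lemma 2,
$$\beta_\ell\le n_\ell\binom{\ell}{\lceil\ell/2\rceil}K^{-\lceil\ell/2\rceil}. \tag{4}$$
Since $n_{2j-1}+n_{2j}\le\Delta^{2j}$, it follows that
$$\beta_{2j-1}+\beta_{2j}\le\binom{2j}{j}a^j\le\tfrac12(4a)^j. \tag{5}$$

**Proof of Theorem 1.** Let $\hat y$ be a uniformly random minimizer of $|z-\mathbf 1_w|$ over $w\in\mathcal Y$.

(1) By Lemma 1, an error outside $\Omega$ requires a bad path. There are four cases.

- Some bad path has length 1. This has probability at most $\Delta/K$.
- Some bad path has length at least 3. By (5), this has probability at most $\sum_{j\ge2}\binom{2j}ja^j\le6a^2/(1-4a)\le12a^2$.
- All bad paths have length 2, and there are at least two of them. The first edge of each is not loaded, so the second is. Different paths of length 2 from $y$ have different second directed edges. By Lemma 2, the probability is at most $\binom{n_2}2K^{-2}\le a^2/2$.
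- There is exactly one bad path, and it has length 2. Only its second edge is loaded, so this has probability at most $n_2/K$. By Lemma 1, including its strict case, $y$ is a minimizer and there is at most one other. The guess is then wrong with probability at most $1/2$.

Choose $m$ so that $\Pr[\Omega]\le a^2/2$. The total is at most $(\Delta+n_2/2)/K+13a^2$, and $\Delta+n_2/2=\binom{\Delta+1}2$.

(2) By (4), $\beta_\ell\le2\bigl(2(\Delta-1)/\sqrt K\bigr)^\ell$, which is summable. Choose $R$, depending only on $\Delta$ and $K$, so that $\sum_{\ell>R}\beta_\ell\le1/4$. Choose $m$ so that $\Pr[\Omega]\le1/4$. Then $d(y,\hat y)\le R$ with probability at least $1/2$. A uniform guess in the ball of radius $R$ around $\hat y$ is correct with probability at least $\frac12\Delta^{-R-1}$. ∎

**Proof of Theorem 2.** Put $K_0=e^{\epsilon_0}$, so that $4aK_0^2\le1/4$. Let $T(y,y')=\Pr[\hat y=y'\mid y]$, with $\hat y$ the nearest answer as above. A bad path that ends at $y'$ has length at least $d(y,y')$. By Lemma 1 and (5), for large $m$ and every $y$,
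$$\sum_{y'\ne y}T(y,y')\bigl(1+K_0^{d(y,y')}\bigr)\le\sum_{j\ge1}(4aK_0^2)^j+2K_0^n\Pr[\Omega]\le\frac12. \tag{6}$$

Let $F=I-T$, and let $|F|$ be the matrix of the absolute values of its entries. Suppose that $h\ge0$ satisfies $h(y')\le K_0^{d(y,y')}h(y)$ for all $y,y'$. Then (6) gives
$$(|F|h)(y)=\sum_{y'\ne y}T(y,y')\bigl(h(y)+h(y')\bigr)\le\tfrac12h(y).$$
The case $h=1$ shows that $\sum_{i\ge0}F^i$ converges, and its sum is $T^{-1}$. For general $h$ we obtain
$$T^{-1}h\ge h-\sum_{i\ge1}|F|^ih\ge h-\sum_{i\ge1}2^{-i}h=0.$$

Let $\mathcal M$ be $\epsilon_0$-private. For every event $O$, the function $h=\mathcal M(O|\cdot)$ satisfies the condition above. Hence $T^{-1}\mathcal M$ is nonnegative. Its rows have total mass one, because $T^{-1}1=1$. So it is a channel, and applying it to $\hat y$ yields $TT^{-1}\mathcal M=\mathcal M$. ∎

**Proof of Remark 1.** Changing one $\xi_e$ by one changes the probability of $\xi$ by a factor of at most $K$, which gives (1). Define $|x|$ by boundaries in $\mathbb Z^{\mathcal Y}$, and define loaded edges by the sampled flow $\xi$. Lemma 2 holds by independence, since $\Pr[\xi_e\ge1]=1/(K+1)$. Lemma 1 used the minimality of $\xi$ only to pass from $A$ to the integers, which is now unnecessary. The two proofs above then apply with $\Omega=\emptyset$. ∎

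#### The bound for all abelian groups

Fix an $\epsilon$-private additive mechanism and an integer $1\le\ell<g/2$. Write
$$\lambda_z(y)=p(z-\phi(y)),\qquad\Lambda_z=\sum_y\lambda_z(y),\qquad\theta=K^{3\ell}/g .$$
Let $\rho(z)$ maximize $\lambda_z$, with ties broken by a fixed order on $\mathcal Y$. Then $\int\Lambda_z\,dz=n$ and $\int\lambda_z(\rho(z))\,dz=n\,\mathcal U$.

Call $y$ *good for* $x$ if
$$\rho(x+\phi(y))=y\qquad\text{and}\qquad p(x)>\theta\,\Lambda_{x+\phi(y)}.$$
Let $\gamma$ be the probability that a uniform answer is good for $N$. The correct guesses that violate the second condition have probability at most $\frac1n\int\theta\Lambda_z\,dz=\theta$. Hence
$$\gamma\ge\mathcal U-\theta. \tag{7}$$

The next lemma is the central step. It charges each path with two good endpoints to a wrong guess at another reported value.

**Lemma 3.** *For $1\le j\le\ell$, let $B_j$ be the expected number of paths of length $2j$ whose two endpoints are both good for $N$. Then $B_j\le2K^jn(1-\mathcal U)$.*

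*Proof.* For each $z$, the set $L_z=\{w:\lambda_z(w)>\Lambda_z/g\}$ has fewer than $g$ elements, so it induces a forest in $G$. Root the tree that contains $\rho(z)$, if there is one, at $\rho(z)$. Root every other tree at its first vertex.

By definition, $B_j$ is the sum over all paths $Q$ of length $2j$ of
$$\int p(x)\,\mathbb 1[\text{both endpoints of }Q\text{ are good for }x]\,dx.$$
In the term of a path from $y$ to $y'$ with midpoint $c$, substitute
$$z=x+\phi(y)+\phi(y')-\phi(c).$$
Since the group is abelian, reversing the path does not change this substitution.

Suppose that both endpoints are good for $x$. We claim that $Q$ lies in $L_z$. The points $z$ and $x+\phi(y)$ differ by a sum of $j$ elements of $S$. By (1),
$$p(x)\le K^j\lambda_z(y)\qquad\text{and}\qquad\Lambda_z\le K^j\Lambda_{x+\phi(y)}. \tag{8}$$
For a vertex $w$ of $Q$ between $y$ and $c$, it follows that
$$\lambda_z(w)\ge K^{-j}\lambda_z(y)\ge K^{-2j}p(x)>\theta K^{-3j}\Lambda_z\ge\Lambda_z/g.$$
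The other half of $Q$ is symmetric, which proves the claim.

At most one of the two neighbours of $c$ on $Q$ is the parent of $c$. A path that steps down to a child must keep descending. So $c$ is the $j$-th ancestor of $y$ or of $y'$. By reversal, at the cost of a factor 2, we may count only the paths in which $c$ is the $j$-th ancestor of $y$.

For given $z$ and $y$ there is at most one such path. Indeed, $c$ is determined as an ancestor of $y$. Since $y'$ is good for $x$, it is determined by
$$y'=\rho(x+\phi(y'))=\rho(z-\phi(y)+\phi(c)).$$
Finally, a forest has at most one path from $y$ to $y'$.

Moreover $y\ne\rho(z)$, because $y$ is not a root. With (8) we conclude that
$$B_j\le2K^j\int\sum_{y\ne\rho(z)}\lambda_z(y)\,dz=2K^jn(1-\mathcal U).\qquad∎$$

**Proof of Theorem 3.** Choose a uniform vertex, independently of $N$. Let $X$ be the number of paths of length $\ell$ that start there and end at an answer good for $N$. By regularity, $\mathbb EX=n_\ell\gamma$.

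For (2), take $\ell=1$ and write $\delta=1-\mathcal U$. Lemma 3 gives
$$2K\delta\ge B_1/n=\mathbb E[X(X-1)]\ge\Delta^2\gamma^2-\Delta.$$
By (7), $\gamma^2\ge2\gamma-1\ge1-2\delta-2\theta$. Hence $(K+\Delta^2)\delta\ge\binom\Delta2-\Delta^2\theta$, which implies (2).

For (3), note that $X^2$ counts ordered pairs of paths with a common start. Pairs of equal paths contribute at most $n_\ell\le2(\Delta-1)^\ell$. Two different paths share exactly their first $\ell-j$ edges, for some $j\ge1$. Since $2j<g$, their remaining parts form a path of length $2j$ with good endpoints. Each such path arises from at most $(\Delta-1)^{\ell-j}$ common initial parts. Therefore
$$(\Delta-1)^{2\ell}\gamma^2\le\mathbb EX^2\le2(\Delta-1)^\ell+\sum_{j=1}^\ell(\Delta-1)^{\ell-j}\frac{B_j}n\le2(\ell+1)\max\{K,\Delta-1\}^\ell.$$
Together with (7), this gives (3). ∎

**Proof of Corollary 1.** Let $t=\tanh(\epsilon_0/2)$. For any $\sigma:\mathcal Y\to\{\pm1\}$, the mechanism that reports a random sign with mean $t\sigma(y)$ is $\epsilon_0$-private. Let $Y$ be uniform, and let $Z$ be the output of a mechanism that simulates all of these. Then $t\le\mathbb E\,\bigl|\mathbb E[\sigma(Y)\mid Z]\bigr|$. Squaring, applying Jensen's inequality and averaging over a uniform $\sigma$ gives
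$$t^2\le\mathbb E\sum_y\Pr[Y=y\mid Z]^2\le\mathbb E\max_y\Pr[Y=y\mid Z]=\mathcal U.$$

Apply this to $\Delta$-regular graphs whose girth tends to infinity. Since $t>0$, (3) forces $K\ge(\Delta-1)^2\ge\frac49\Delta^2$. Then (2) gives
$$4e^{-\epsilon_0}\ge1-t^2\ge\frac{\binom\Delta2}{K+\Delta^2}\ge\frac{\Delta^2/3}{13K/4}.$$
So $K\ge\Delta^2e^{\epsilon_0}/39$, and $\ln39<4$. ∎

#### Restricted noise

**Proof of Proposition 2.** A relabelling has $\mathcal U=\max_xp(x)$. Applying (1) around a maximizer gives $\mathcal U\le K/|S|$.

We count the graphs that admit a numbering with $|S|\le t$. There are at most $n^n$ numberings and at most $2^n$ sets $S$. Given both, the $\Delta n/2$ edges are chosen among at most $tn/2$ pairs, in at most $(et/\Delta)^{\Delta n/2}$ ways. For $t=c_1n^{1-2/\Delta}$, the total is at most $2^n(ec_1n/\Delta)^{\Delta n/2}$.

For large $n$ with $\Delta n$ even, the number of labelled $\Delta$-regular graphs is at least $(c_2n)^{\Delta n/2}$, where $c_2>0$ depends only on $\Delta$ [4]. If $c_1$ is small enough, almost all of them therefore have $|S|>t$ for every numbering. ∎

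For Theorem 4, translate $\phi$ so that $\mathbb E_y\phi(y)=0$. Put
$$D=\Bigl\lfloor\frac{\ln n}{8\epsilon}\Bigr\rfloor,\qquad\psi(y)=\sum_{y'}P^D(y,y')\,\phi(y'),\qquad\tau=\frac{\mu^D}{\sqrt{1-\mu}}.$$
Since $\psi(y)$ is an average over answers within distance $D$ of $y$, we have $\|\phi(y)-\psi(y)\|\le D$. We first show that a shift by $\psi(y)$ hardly changes a smooth density.

**Lemma 4.** *Let $q>0$ be integrable on $\mathbb R^k$, and suppose that $\ln q$ is $b$-Lipschitz for the given norm. Then*
$$\mathbb E_y\int|q(x+\psi(y))-q(x)|\,dx\le b\,\tau\int q .$$

*Proof.* Let $v$ have dual norm at most 1. The function $h(y)=\langle v,\phi(y)\rangle$ has mean zero and changes by at most 1 along an edge. Hence
$$(1-\mu)\,\mathbb E_yh(y)^2\le\tfrac12\,\mathbb E_y\sum_{y'}P(y,y')\bigl(h(y)-h(y')\bigr)^2\le1 .$$
On functions of mean zero, the eigenvalues of the symmetric matrix $P$ lie in $[0,\mu]$. So $\mathbb E_y|\langle v,\psi(y)\rangle|=\mathbb E_y|P^Dh(y)|\le\tau$.

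The function $q$ is locally Lipschitz, and almost everywhere $\nabla q(x)$ has dual norm at most $b\,q(x)$. Integration along segments gives
$$\int|q(x+\psi(y))-q(x)|\,dx\le\int|\langle\nabla q(x),\psi(y)\rangle|\,dx.$$
Average over $y$, and apply the previous estimate at each $x$. ∎

**Proof of Theorem 4.** From a useful mechanism we build a smooth density that does change under these shifts.

Call $y$ *exposed* by $x$ if $p(x+\phi(y))\le n^{-1/2}p(x)$. Let $\rho$ be an optimal deterministic remap. For a uniform answer, the probability that it is guessed correctly but not exposed by $N$ is
$$\frac1n\int p(z-\phi(\rho(z)))\,\mathbb 1\bigl[p(z-\phi(\rho(z)))<\sqrt n\,p(z)\bigr]\,dz\le n^{-1/2}.$$
So the answer is exposed with probability at least $\eta:=\mathcal U-n^{-1/2}$. We may assume $\eta\ge2n^{-0.24}$, since otherwise the theorem holds. Let $V$ be the set of points that expose at least a fraction $\eta/2$ of the answers. Then $\int_Vp\ge\eta/2$.

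Define
$$\tilde p(x)=\sup_{x'}p(x')e^{-\epsilon\|x-x'\|},\qquad L=\frac{\ln n}4,\qquad q(x)=\tilde p(x)\,e^{-L\operatorname{dist}(x,V)}.$$
Calibration gives $p(x')\le e^{\epsilon\lceil\|x-x'\|\rceil}p(x)$, so $0<p\le\tilde p\le e^\epsilon p$. The function $\ln\tilde p$ is $\epsilon$-Lipschitz, and hence $\ln q$ is $(\epsilon+L)$-Lipschitz.

Let $V_1=\{x:\operatorname{dist}(x,V)<1\}$. The integral of $q$ outside $V_1$ is at most
$$e^{\epsilon-L}\le n^{-0.24}\le\eta/2\le\int_Vq .$$
Hence $\int_{V_1}q\ge\frac12\int q$.

Take $x\in V_1$ and $x'\in V$ with $\|x-x'\|<1$. For every $y$ exposed by $x'$,
$$q(x+\psi(y))\le e^{\epsilon(D+1)}\,\tilde p(x'+\phi(y))\le e^{\epsilon(D+2)}n^{-1/2}\,\tilde p(x')\le e^{\epsilon(D+3)+L}n^{-1/2}\,q(x).$$
The last factor is at most $n^{0.125+0.03+0.25-0.5}=n^{-0.095}$, which is at most $1/2$ for $n\ge2000$. It follows that
$$\mathbb E_y|q(x+\psi(y))-q(x)|\ge\frac\eta4\,q(x)\qquad\text{for all }x\in V_1 .$$
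Integrating and applying Lemma 4 gives $\eta/8\le(\epsilon+L)\tau$. Therefore $\eta\le3\tau\ln n$, which proves the bound. ∎

**Proof of Proposition 3.** Let the $\xi_e$ be independent real variables with density $\frac\epsilon2e^{-\epsilon|t|}$, and report $z=\mathbf 1_y+\partial\xi$.

After subtracting a fixed $\mathbf 1_{y_0}$, this is an additive mechanism on the space of real vectors with sum zero. Give that space the norm $\|x\|=\min\{\|\xi\|_1:\partial\xi=x\}$, where $\xi$ now ranges over real flows. The noise density at $x$ is proportional to the integral of $e^{-\epsilon\|\xi\|_1}$ over $\{\xi:\partial\xi=x\}$. Translating this fibre by a cheapest flow with boundary $h$ gives $p(x+h)\le e^{\epsilon\|h\|}p(x)$. So the mechanism is $\epsilon$-calibrated.

The remap first locates $y$ roughly. Let $R=\lfloor\log_\Delta\ln n\rfloor-1$. For large $n$ we have $R\ge1$ and $\epsilon R\ge24\ln n$. For each answer $w$, put $h_w(\cdot)=\max\{R-d(w,\cdot),0\}$. Then $\langle h_w,z\rangle-h_w(y)$ is a signed sum of at most $\Delta^{R+1}\le\ln n$ of the variables $\xi_e$. Since $\mathbb Ee^{\pm\epsilon\xi_e/2}=4/3$,
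$$\Pr\bigl[\,|\langle h_w,z\rangle-h_w(y)|\ge R/4\,\bigr]\le2(4/3)^{\ln n}e^{-\epsilon R/8}\le2n^{-2}.$$
With probability at least $1-2/n$, all $n$ deviations are below $R/4$. Since $h_y(y)=R$, a maximizer $w$ of $\langle h_w,z\rangle$ then has $h_w(y)>R/2$, and so $d(w,y)<R$.

Now guess the answer with the largest coordinate of $z$ in the ball of radius $R$ around $w$. This ball contains $y$ and lies in the ball of radius $2R$ around $y$, which touches at most $\Delta^{2R+2}\le\ln^2n$ edges. Except with probability $\ln^2n\cdot e^{-\epsilon/(2\Delta)}=o(1)$, all these edges have $|\xi_e|<1/(2\Delta)$. In that case $z_y>1/2$ and every other coordinate in the ball is below $1/2$, so the guess is $y$. ∎
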